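# A Wendel Theorem with Friction: Limits of Grasp Sampling and Rejection under Random Contact Normals

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper determines the probability that a grasp with $m\geqslant3$ frictional point contacts has positive Ferrari–Canny quality when its normals are independent and uniform. Pokorny and Kragic test their grasp rejection algorithm in this model. We prove that the probability is the same for all contact positions with no three on a line, and that no other placement does better. For three contacts and friction angle $\alpha$, it equals $\frac14(1-\cos\alpha)^2(1+5\cos\alpha+3\sin\alpha)$. This gives an exact limit on what a rejection filter can discard. For random tangent frames, we also find the exact probability that polyhedral friction cones miss a stable grasp. Finally, we transfer the formula to planned grasps. If the normals of any grasp with $3\leqslant m\leqslant6$ contacts receive independent Gaussian errors of size $\sigma$, where $\alpha\leqslant\sigma\leqslant1$, it is stable with probability $O((\alpha/\sigma)^{7-m})$. We construct grasps attaining this order.**

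## I. Introduction

Sampling based grasp planners generate many candidates and rank them by a measure such as the $L^1$ quality $Q$ of Ferrari and Canny [2]. The usual approximation $Q_l^-$ replaces each friction cone by a cone with $l$ edges and requires a convex hull in $\mathbb R^6$. Pokorny and Kragic [1] avoid most of these hulls by first discarding candidates which a subgradient method proves to be unstable. On random three-contact grasps with independent uniform normals, they measure speedups of about 5 for friction coefficient $\mu=1$ and of up to 600 for $\mu=0.2$.

How much more could a better filter gain? Could a sampler find stable grasps sooner by placing its contacts more carefully? Both questions depend on the probability of stability. Without friction, a classical theorem of Wendel [3] gives this probability. With friction, it has to our knowledge only been estimated by simulation [1], [4]. We make the following contributions, where $\alpha=\arctan\mu$:

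- For $m\geqslant3$ independent uniform normals, we compute the probability of stability $P_m(\alpha)$ exactly. It does not depend on the positions if no three are collinear, and it is an upper bound for all positions.
- We deduce limits on rejection and sampling in this model. At $\mu=1$, a filter which keeps all stable grasps can reduce the expected number of hulls by at most a factor of about 7 for three contacts and 1.3 for five.
- For polyhedral cones of a fixed shape around the normal, placed in random tangent frames, we show that the regular cone is optimal in this model. It misses a stable grasp with probability of exact order $l^{-2}$.
- For $3\leqslant m\leqslant6$ and independent Gaussian errors of size $\sigma\in[\alpha,1]$ in the normals, we prove that the best probability of stability over all planned grasps is $\Theta((\alpha/\sigma)^{7-m})$.

Section II fixes notation and discusses earlier work. Section III contains the results and their proofs. In Section IV, we evaluate the formula and compare it with the frequencies reported in [1]. Section V lists open questions.

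## II. Background and Related Work

A grasp $g$ consists of contacts $c_1,\dots,c_m\in\mathbb R^3$, inward normals $n_1,\dots,n_m\in\mathbb S^2$ and a centre of mass $z$. Throughout, $m\geqslant3$ and $0<\alpha<\pi/2$. The contacts are in *general position* if no three lie on a line. The friction cone $F_\alpha(n)$ consists of $0$ and all vectors at an angle of at most $\alpha$ from $n$. A force $f$ at $c_i$ produces the wrench $w_i(f)=(f,(c_i-z)\times f)$.

### Stable grasps

Let $S(g)$ be the convex hull of the wrenches $w_i(f)$ with $f\in F_\alpha(n_i)$ and $\langle f,n_i\rangle=1$. The quality $Q(g)$ is the radius of the largest ball about the origin in $S(g)$, or zero if there is none. It is continuous in $g$ [1, Theorem 3.6]. We call $g$ *stable* if $Q(g)>0$, which is equivalent to

$$\sum_{i=1}^m w_i\big(F_\alpha(n_i)\big)=\mathbb R^6. \tag{1}$$

Likewise, $Q_l^-(g)>0$ precisely if (1) holds for inscribed regular cones with $l$ edges. These cones depend on a choice of tangent frame at each contact.

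### Random grasps

Wendel [3] proved that $m$ independent, symmetrically distributed vectors which are almost surely in general linear position in $\mathbb R^d$ span it positively with probability $\mathbb P(B\geqslant d)$. Here and below, $B$ is the number of heads in $m-1$ fair coin tosses. This does not cover friction, since the edges of one cone are strongly dependent.

Borst et al. [5] studied empirically how often random contacts on an object are stable. Hang et al. [4] estimated the distribution of grasp quality on uniformly sampled grasps under varying friction. For planned grasps, Weisz and Allen [6] simulate pose errors, and Enwerem et al. [7] treat uncertain friction. Li et al. [8] give lower bounds on the probability of stability of a given grasp with Gaussian normals. We use a noise model of this kind and prove an upper bound valid for all grasps.

### Integral geometry of cones

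Let $K\subseteq\mathbb R^s$ be a polyhedral cone. Its intrinsic volume $v_k(K)$ is the probability that the point of $K$ nearest to a standard Gaussian vector lies in the relative interior of a $k$-dimensional face. Put $\chi(K)=(-1)^{\dim K}$ if $K$ is a linear subspace, and $\chi(K)=0$ otherwise. For polyhedral cones $D,K\subseteq\mathbb R^s$ and a uniform $R\in O(s)$, the Gauss–Bonnet and kinematic formulas state that

$$\chi(K)=\sum_k(-1)^kv_k(K),\qquad \mathbb E\,v_j(D+RK)=\sum_{\min(s,i+k)=j}v_i(D)\,v_k(K). \tag{2}$$

See [9, Sections 4 and 5] and [10, Corollaries 1.3 and 1.4].

The closest earlier results are the iterated kinematic formula of McCoy and Tropp [11] and Amelunxen's version for sums $\sum_iT_iR_iK_i$ with invertible maps $T_i$ [10]. The observation that such maps do not change the expectation is credited in [10] to McCoy and Tropp. These formulas do not apply directly to (1). Each $w_i$ has rank three, and the images of any two of them share a line.

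To handle this, we use Rado's theorem [12] in the following form. For subspaces $U_1,\dots,U_N\subseteq\mathbb R^d$,

$$\max_{u_j\in U_j}\dim\operatorname{span}(u_1,\dots,u_N)=\min_{J\subseteq\{1,\dots,N\}}\Big(\dim\sum_{j\in J}U_j+N-|J|\Big). \tag{3}$$

## III. Theoretical Contributions

### Sums of randomly rotated cones

Our first step moves a question about wrenches to the force space of a single contact. We write $\operatorname{ri}$ for the relative interior and use its standard rules [13, Theorems 6.6, 6.7 and Corollary 6.6.2].

**Lemma 3.1.** *Let $C\subseteq\mathbb R^d$ be a polyhedral cone, let $A:\mathbb R^s\to\mathbb R^d$ be linear, and let $D=A^{-1}(C)$. There is $\varepsilon\in\{0,1,-1\}$ such that $\chi(C+AK)=\varepsilon\,\chi(D+K)$ for every polyhedral cone $K\subseteq\mathbb R^s$.*

*Proof.* A convex cone is a subspace if and only if its relative interior contains $0$. Since $\operatorname{ri}(C+AK)=\operatorname{ri}C+A(\operatorname{ri}K)$, the cone $C+AK$ is a subspace if and only if $A^{-1}(\operatorname{ri}C)$ meets $-\operatorname{ri}K$. If $A^{-1}(\operatorname{ri}C)$ is empty, we take $\varepsilon=0$.

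Otherwise $A^{-1}(\operatorname{ri}C)=\operatorname{ri}D$, so $C+AK$ is a subspace exactly when $D+K$ is. Let $L=\operatorname{span}C$ and $M=\operatorname{span}K$. The set $A^{-1}(\operatorname{ri}C)$ is nonempty and open in $A^{-1}(L)$, so $\operatorname{span}D=A^{-1}(L)$. Hence

$$\dim(C+AK)-\dim C=\dim M-\dim\big(M\cap A^{-1}(L)\big)=\dim(D+K)-\dim D,$$

and we take $\varepsilon=(-1)^{\dim C-\dim D}$. $\square$

**Theorem 3.2.** *For $i=1,\dots,m$, let $K_i\subseteq\mathbb R^{s_i}$ be polyhedral cones, $A_i:\mathbb R^{s_i}\to\mathbb R^d$ arbitrary linear maps, and $R_i\in O(s_i)$ independent and uniform. Let $X=(X_1,\dots,X_m)$ have independent entries with $\mathbb P(X_i=k)=v_k(K_i)$. Then*

$$\mathbb E\,\chi\Big(\sum_iA_iR_iK_i\Big)=\mathbb E\,(-1)^{\rho(X)},\qquad \rho(k)=\min_{I\subseteq\{1,\dots,m\}}\Big(\dim\sum_{i\in I}\operatorname{im}A_i+\sum_{i\notin I}k_i\Big).$$

*Proof.* Write $E_k$ for a fixed $k$-dimensional subspace, so that $v_k(E_k)=1$. By (2),

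$$\mathbb E\,\chi(D+RK)=\sum_kv_k(K)\,\mathbb E\,\chi(D+RE_k).$$

The factor $\varepsilon$ in Lemma 3.1 does not depend on $K$. For every $C$ and $A$, we therefore have

$$\mathbb E\,\chi(C+ARK)=\sum_kv_k(K)\,\mathbb E\,\chi(C+ARE_k).$$

We apply this for $i=1,\dots,m$ in turn, conditioning on the other rotations and letting $C$ be the sum of the other terms. This yields

$$\mathbb E\,\chi\Big(\sum_iA_iR_iK_i\Big)=\sum_{k_1,\dots,k_m}\Big(\prod_iv_{k_i}(K_i)\Big)\,\mathbb E\,(-1)^{\dim\sum_iA_iR_iE_{k_i}}.$$

Now $R_iE_{k_i}$ is distributed as the span of $k_i$ independent Gaussian vectors. Outside a proper algebraic set, the images of all these vectors span a space of the largest possible dimension. By (3), applied to $k_i$ copies of each $\operatorname{im}A_i$, that dimension is $\rho(k)$. $\square$

### The probability of stability

Let $K\subset\mathbb R^3$ be a closed pointed convex cone with nonempty interior. Denote by $2\pi p$ and $2\pi a$ the perimeter and the area of $K\cap\mathbb S^2$. A random line through the origin meets $K\setminus\{0\}$ with probability $a$. By Crofton's formula, a random plane does so with probability $p$. Hence $0<a\leqslant p<1$. For a friction cone, $p=\sin\alpha$ and $a=1-\cos\alpha$.

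Let $Y_1,\dots,Y_m$ be independent of each other and of $B$, taking the values $0,1,2$ with probabilities $1-p$, $p-a$, $a$. We define

$$\Phi_m(p,a)=\mathbb P\big(B+Y_1+\dots+Y_m\geqslant6\big)-\frac{m(m-1)}{2^m}\,a^2(1-p)^{m-2}. \tag{4}$$

At $p=a=0$, this is Wendel's formula in $\mathbb R^6$. Friction adds a random number $Y_i$ of degrees of freedom at each contact. The last term arises because two contacts exert no torque about the line joining them.

**Lemma 3.3.** *Let $K$ be as above and either polyhedral or circular. Let the contacts be in general position, let $T_i\in GL(3)$ be fixed, and let $R_i\in O(3)$ be independent and uniform. Then*

$$\mathbb P\Big(\sum_iw_i(T_iR_iK)=\mathbb R^6\Big)=\Phi_m(p,a).$$

*Proof.* Suppose first that $K$ is polyhedral, and put $A_i=w_iT_i$. The orthogonal complement of $\sum_{i\in I}\operatorname{im}A_i$ consists of the infinitesimal rigid motions which fix all $c_i$ with $i\in I$. This sum therefore has dimension $3$, $5$ and $6$ for $|I|=1$, $|I|=2$ and $|I|\geqslant3$ respectively.

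In particular, $\sum_iA_iR_iK$ has dimension six, so its value of $\chi$ is the indicator of the event in question. Write $|k|=\sum_ik_i$, and call $k$ *exceptional* if two entries equal $3$ and all others vanish. Then $\rho(k)=5$ for exceptional $k$, and $\rho(k)=\min(6,|k|)$ otherwise. By Theorem 3.2, our probability equals

$$\mathbb E(-1)^{|X|}+2\,\mathbb P\big(|X|\in\{7,9,11,\dots\}\big)-2\,\mathbb P(X\text{ is exceptional}). \tag{5}$$

By definition, $v_3(K)=a/2$ and $v_2(K)=p/2$. Since $\chi(K)=0$ and the intrinsic volumes sum to one, (2) gives $v_1(K)=(1-a)/2$ and $v_0(K)=(1-p)/2$. So $X_i$ is distributed as $Y_i$ plus an independent fair bit. Consequently, $|X|$ is distributed as $Z=B+\sum_iY_i$ plus one more fair bit.

This last bit makes the first term of (5) vanish. It puts $|X|$ in $\{7,9,\dots\}$ with conditional probability $\frac12$ if $Z\geqslant6$, and never otherwise. The second term is thus $\mathbb P(Z\geqslant6)$. Finally, $X$ is exceptional with probability $\binom m2v_3^2v_0^{m-2}$, which gives (4).

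A circular cone lies between inscribed and circumscribed polyhedral cones whose perimeters and areas converge to its own. The event is monotone in $K$ and $\Phi_m$ is a polynomial, so the formula passes to the limit. $\square$

**Theorem 3.4.** *Fix the contacts and let the normals be independent and uniform on $\mathbb S^2$. Then*

$$\mathbb P\big(Q(g)>0\big)\leqslant P_m(\alpha):=\Phi_m(\sin\alpha,1-\cos\alpha),$$

*with equality whenever the contacts are in general position. In particular,*

$$P_3(\alpha)=\tfrac14(1-\cos\alpha)^2(1+5\cos\alpha+3\sin\alpha).$$

*For $3\leqslant m\leqslant6$, we have $P_m(\alpha)\leqslant(m\alpha)^{7-m}/(7-m)!$. As $\alpha\to0$, we have $P_m(\alpha)\sim\gamma_m\alpha^{7-m}$, where $(\gamma_3,\gamma_4,\gamma_5,\gamma_6)=(\frac38,\frac54,\frac{25}{32},\frac3{16})$.*

*Proof.* The equality is Lemma 3.3 with all $T_i$ equal to the identity. Arbitrary contacts are a limit of contacts in general position. By continuity of $Q$, normals which are stable for the limit are eventually stable along the sequence. Fatou's lemma gives the inequality.

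For $m=3$, the values $4,5,6$ of $\sum_iY_i$ have probabilities $3a(p-a)^2+3a^2(1-p)$, $3a^2(p-a)$ and $a^3$. They enter (4) with weights $\frac14$, $\frac34$ and $1$. Hence

$$\Phi_3(p,a)=\tfrac34a(p-a)^2+\tfrac94a^2(p-a)+a^3=\tfrac14a(3p^2+3ap-2a^2), \tag{6}$$

and substitution gives $P_3$.

Now let $j=7-m\geqslant1$. Since $B\leqslant m-1$, the event in (4) requires $\sum_iY_i\geqslant j$. We have $\mathbb P(Y_i\geqslant j_i)\leqslant\alpha^{j_i}/j_i!$ for all integers $j_i\geqslant0$. A union bound over $j_1+\dots+j_m=j$ gives $(m\alpha)^j/j!$.

To leading order, only $B=m-1$ and $\sum_iY_i=j$ contribute. This contribution is $2^{1-m}\alpha^j$ times the coefficient of $t^j$ in $(1+t+t^2/2)^m$. For $m=3,4,5,6$, the coefficients are $\frac94,10,\frac{25}2,6$. The last term of (4) has order $\alpha^4$. It matters only for $m=3$, where it subtracts $\frac3{16}\alpha^4$. $\square$

### Limits of rejection and sampling

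Call a filter *sound* if it never discards a stable grasp. Algorithm 1 of [1] is sound.

**Corollary 3.5.** *Assume that the normals are independent, uniform, and independent of the positions.*

*(a) If the contacts are almost surely in general position, every sound filter keeps a grasp with probability at least $P_m(\alpha)$. An exact stability test attains this bound.*

*(b) Suppose that a sampler chooses $m$ positions in each trial, using all earlier outcomes, and then receives fresh normals. It needs at least $1/P_m(\alpha)$ trials in expectation to obtain a stable grasp. Any choice of contacts in general position attains this bound.*

*Proof.* A sound filter keeps every stable grasp, which gives (a). In (b), each trial succeeds with conditional probability at most $P_m(\alpha)$, with equality in general position. $\square$

For three contacts and small friction, such a sampler thus needs asymptotically at least $\frac83\mu^{-4}$ trials, however fast its filter is.

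### Limits of polyhedral approximation

The worst-case bound of [1, Lemma 3.2] on $Q-Q_l^-$ has order $l^{-2}$. We now determine how often the approximation gives the wrong verdict on stability. Put

$$p_l=\frac l\pi\arcsin\Big(\sin\alpha\,\sin\frac\pi l\Big),\qquad a_l=1-\frac l\pi\arctan\Big(\cos\alpha\,\tan\frac\pi l\Big).$$

**Theorem 3.6.** *Let $K\subseteq F_\alpha(e_3)$ be a polyhedral cone with at most $l$ edges and with $e_3=(0,0,1)$ in its interior. Let the contacts be in general position, and let $R_i\in O(3)$ be independent and uniform. Put $n_i=R_ie_3$ and approximate $F_\alpha(n_i)$ by $R_iK$. The probability that the grasp is stable while the approximate cones fail (1) is at least*

$$P_m(\alpha)-\Phi_m(p_l,a_l)=\kappa\,l^{-2}+O(l^{-4}),$$

*where $\kappa>0$ and the implied constant depend only on $m$ and $\alpha$. The inscribed regular cone attains this bound.*

*Proof.* By Lemma 3.3, the probability equals $P_m(\alpha)-\Phi_m(p,a)$, where $p,a$ belong to $K$. We first show that both partial derivatives of $\Phi_m$ are positive on the convex region $0<a\leqslant p<1$. With $Z'=B+Y_1+\dots+Y_{m-1}$, differentiation of (4) gives

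$$\partial_p\Phi_m\geqslant m\,\mathbb P(Z'=5),\qquad \partial_a\Phi_m=m\Big(\mathbb P(Z'=4)-2^{1-m}(m-1)a(1-p)^{m-2}\Big).$$

Consider the outcomes with $B=2$ in which one of $Y_1,\dots,Y_{m-1}$ equals $2$ and the others vanish. Their probability is $\binom{m-1}2$ times the subtracted term, so they compensate for it. The outcomes with $Y_1=Y_2=2$, the other $Y_i$ zero and $B\in\{0,1\}$ then make both derivatives strictly positive.

Next, push the edges of $K$ radially away from $e_3$ to the boundary of $F_\alpha(e_3)$. This enlarges $K$, so it suffices to treat the resulting cone. Let $2x_1,\dots,2x_l$ be the angles about $e_3$ between consecutive edges, padded with zeros if necessary. Then $0\leqslant x_j<\pi/2$ and $\sum_jx_j=\pi$. Cutting $K\cap\mathbb S^2$ into right spherical triangles gives

$$p=\frac1\pi\sum_j\arcsin(\sin\alpha\sin x_j),\qquad a=1-\frac1\pi\sum_j\arctan(\cos\alpha\tan x_j).$$

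The first summand has the decreasing derivative $\sin\alpha/\sqrt{1+\cos^2\alpha\tan^2x}$. The second has the increasing derivative $\cos\alpha/(1-\sin^2\alpha\sin^2x)$. Jensen's inequality yields the classical bounds $p\leqslant p_l$ and $a\leqslant a_l$, with equality for the regular cone. Thus $\Phi_m(p,a)\leqslant\Phi_m(p_l,a_l)$. Finally,

$$\sin\alpha-p_l=\frac{\pi^2\sin\alpha\cos^2\alpha}{6l^2}+O(l^{-4}),\qquad 1-\cos\alpha-a_l=\frac{\pi^2\sin^2\alpha\cos\alpha}{3l^2}+O(l^{-4}),$$

and positivity of the derivatives gives $\kappa>0$. $\square$

### Planned grasps with noisy normals

Uniform normals describe a planner which knows nothing about the surface. Suppose now that a planner selects contacts $c_i$ and nominal normals $\bar n_i$ by any method and on any object. The true normals are

$$n_i=\frac{\bar n_i+\xi_i}{\|\bar n_i+\xi_i\|}, \tag{7}$$

where the $\xi_i\in\bar n_i^\perp$ are independent centred Gaussian vectors. The maps $T_i$ in Lemma 3.3 let us magnify this noise until it is dominated by the uniform distribution.

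**Theorem 3.7.** *Suppose that the covariance of each $\xi_i$ in (7) has its eigenvalues in $[\sigma^2,1]$, where $\sigma>0$. If $\alpha/\sigma<\pi/2$, then for all contacts and nominal normals*

$$\mathbb P\big(Q(g)>0\big)\leqslant4^mP_m(\alpha/\sigma).$$

*For $3\leqslant m\leqslant6$, this is at most $C_m(\alpha/\sigma)^{7-m}$, with $C_m=4^mm^{7-m}/(7-m)!$.*

*Proof.* By the argument with Fatou's lemma in Theorem 3.4, we may assume general position. Let $T_i$ fix $\bar n_i$ and act on $\bar n_i^\perp$ as the square root of the covariance of $\xi_i$. Its singular values lie in $[\sigma,1]$. The map $x\mapsto T_i^{-1}x/\|T_i^{-1}x\|$ of $\mathbb S^2$ therefore has derivative of norm at most $1/\sigma$. Writing $n_i'$ for the image of $n_i$, we obtain

$$F_\alpha(n_i)\subseteq T_i\,F_{\alpha/\sigma}(n_i').$$

Stability thus implies $\sum_iw_i(T_iF_{\alpha/\sigma}(n_i'))=\mathbb R^6$. If the $n_i'$ were uniform, this event would have probability $P_m(\alpha/\sigma)$ by Lemma 3.3.

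In fact, $n_i'$ is the direction of $\bar n_i+\zeta$ for a standard Gaussian $\zeta\in\bar n_i^\perp$. In the coordinate $\zeta$, the uniform measure has density $(4\pi)^{-1}(1+\|\zeta\|^2)^{-3/2}$. So the density of $n_i'$ relative to the uniform measure vanishes on one hemisphere, and on the other it equals

$$2(1+\|\zeta\|^2)^{3/2}e^{-\|\zeta\|^2/2}\leqslant2\cdot3^{3/2}/e<4.$$

Independence gives the factor $4^m$. The last claim follows from Theorem 3.4. $\square$

The constant has not been optimized, but the exponent is sharp.

**Theorem 3.8.** *For each $3\leqslant m\leqslant6$, there are contacts, nominal normals and a constant $b_m>0$ with the following property. If $0<\alpha\leqslant\sigma\leqslant1$ and each $\xi_i$ in (7) has covariance $\sigma^2I$, then $\mathbb P(Q(g)>0)\geqslant b_m(\alpha/\sigma)^{7-m}$.*

*Proof.* Write $m=j+j'$ with $j\in\{2,3\}$ and $j'\in\{1,2,3\}$, and fix points $o\neq o'$. Express $o'-o$ as a sum of $j$ linearly independent forces acting on lines through $o$. Express $o-o'$ as a sum of $j'$ linearly independent forces acting on lines through $o'$. Choose distinct contacts $c_i$ on these $m$ lines, not all collinear, and write the forces as $\bar t_i\bar n_i$ with $\bar t_i>0$.

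Then $\sum_i\bar t_iw_i(\bar n_i)=0$. Up to scale, this is the only linear relation, because forces at $o$ and $o'$ can balance only along $o'-o$. Hence $w_1(\bar n_1),\dots,w_{m-1}(\bar n_{m-1})$ are independent, and their span contains $w_m(\bar n_m)$.

Fix $t_m=\bar t_m$ and consider

$$\Psi(t_1,\dots,t_{m-1},\xi)=\sum_it_i\,w_i(\bar n_i+\xi_i).$$

Its derivative at $(\bar t_1,\dots,\bar t_{m-1},0)$ has image $\sum_i\operatorname{im}w_i=\mathbb R^6$. We can therefore split the $2m$ orthonormal coordinates of $\xi$ as $(\xi',\xi'')$, with $\xi''\in\mathbb R^{7-m}$, so that the derivative in $(t_1,\dots,t_{m-1},\xi'')$ is invertible. The implicit function theorem gives constants $\delta,L>0$ and a smooth map $\varphi$ on $\{\|\xi'\|\leqslant\delta\}$ with $\|\varphi(\xi')\|\leqslant L\|\xi'\|$. At each $\xi^*=(\xi',\varphi(\xi'))$, the equation $\Psi=0$ has a solution with all $t_i>0$.

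Suppose that the noise satisfies

$$\|\xi'\|\leqslant\delta\sigma,\qquad\|\xi''-\varphi(\xi')\|<\alpha. \tag{8}$$

Central projection from a tangent plane to the sphere does not increase lengths. Each force $t_i(\bar n_i+\xi_i^*)$ thus lies in the interior of $F_\alpha(n_i)$. These forces are in equilibrium, and the map $(f_i)\mapsto\sum_iw_i(f_i)$ is onto and hence open. So (1) holds.

The first condition in (8) has a positive probability independent of $\sigma$. Given $\xi'$, the second asks $\xi''/\sigma$ to lie in a ball of radius $\alpha/\sigma$ in $\mathbb R^{7-m}$. This ball lies within distance $L\delta+1$ of the origin, where the standard Gaussian density is bounded below. The claim follows. $\square$

Theorems 3.7 and 3.8 quantify the classical fact that frictionless grasps need seven contacts [14]. The restriction to $m\leqslant6$ is necessary for such decay. A stable frictionless grasp with seven contacts survives the noise with probability tending to one as $\sigma\to0$, whatever the value of $\alpha$.

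## IV. Numerical Evaluation

### Values of the bounds

The following values are evaluations of (4). No simulation is involved. By Corollary 3.5, $1/P_m$ is the largest factor by which a sound filter can reduce the expected number of hull computations.

| $m$ | $P_m$ for $\mu=0.2$ | $1/P_m$ | $P_m$ for $\mu=1$ | $1/P_m$ |
|---|---|---|---|---|
| 3 | 0.000612 | 1634 | 0.1428 | 7.00 |
| 4 | 0.01054 | 94.9 | 0.4945 | 2.02 |
| 5 | 0.05041 | 19.8 | 0.7722 | 1.30 |
| 6 | 0.1384 | 7.2 | 0.9154 | 1.09 |

If all hulls are equally expensive, the best speedups in [1] are within a factor of three of what any sound filter can achieve. The possible gain falls quickly with the number of contacts.

By (6) and Theorem 3.6, the fraction of stable three-contact grasps which $Q_l^-$ recognizes with random frames tends to

$$\Big(\frac l\pi\sin\frac\pi l\Big)^2\,\frac l{2\pi}\sin\frac{2\pi}l$$

as $\mu\to0$. In this limit, the common choices $l=6$ and $l=8$ miss 24.6% and 14.5% of the stable grasps.

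### Comparison with reported frequencies

Among $10^5$ three-contact grasps, [1] reports 17.8% stable grasps under $Q_{20}^-$ for $\mu=1$ and 0.09% for $\mu=0.2$. Both figures exceed our values of 14.28% and 0.061%, although $Q_{20}^-\leqslant Q$. The first difference is far beyond sampling error. We have not identified its cause; a sampler which is not exactly uniform would be one explanation. We therefore check (6) by an elementary calculation which uses neither (2) nor (3).

The equilibria at three non-collinear contacts are $f_i=\sum_{j\neq i}\omega_{ij}(c_j-c_i)$ with $\omega_{ij}=\omega_{ji}$. Stability means that some $\omega\in\mathbb R^3$ puts each $f_i$ in the interior of its cone. Each cone meets the plane of the contacts with probability $p=\sin\alpha$, in a uniformly directed sector of some angle $\pi\beta_i$. A fixed direction lies in the cone with probability $a/2$, so the conditional mean of $\beta_i$ is $a/p$.

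Given two sectors, the third forces which they can balance form an empty set, the whole plane, or a sector of angle $\theta\leqslant\pi$. The third sector meets this set with probability $0$, $1$ or $(\theta+\pi\beta_3)/2\pi$. By symmetry, the probability of stability is affine in each $\beta_i$, so it is determined by the cases $\beta_i\in\{0,1\}$.

If $j$ sectors are half-planes and the others are rays, then $\omega$ ranges over a $j$-dimensional space and must satisfy three generic inequalities with independent random signs. For $j=0,1,2,3$, this is possible for $0,2,6,8$ of the eight sign choices. The total probability is

$$\tfrac28\cdot3a(p-a)^2+\tfrac68\cdot3a^2(p-a)+a^3,$$

in agreement with (6).

## V. Conclusion

For independent uniform normals and contacts in general position, the probability of stability depends only on the number of contacts and the friction angle. This fixes the limits of sound rejection and of sampling with fresh normals in that model. It also determines, up to constant factors, how reliable a planned grasp with three to six contacts can be when Gaussian errors in its normals exceed the friction angle.

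Two questions remain open. The first is the best constant in Theorem 3.7. The second concerns contacts sampled from a fixed smooth surface, where the normals are determined by the positions and our formula does not apply.
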